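\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assupm}{Assumption}
\newtheorem{prb}{Problem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\title{Cloud-mediated Self-triggered Synchronization of Disturbed Linear Agents:\\ Upper and Lower Bounds on the Longest Access Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how rarely linear agents with zero-order-hold inputs may access a cloud repository and still stay synchronized. Let $m$ be the number of inputs, $\theta_1\ge\theta_2\ge\cdots$ the positive real parts of the eigenvalues of an agent, and $\omega\ge0$ a known bound on the disturbances. For stabilizable agents on a known directed graph with a spanning tree, and for every $\tau\ge1$, we design a self-triggered protocol whose access intervals are at least $\tau$. From every initial state it achieves the tolerance $O(\tau^c\e^{\Theta\tau})\,\omega$. The exponent is $\Theta=\sum_l\theta_l$ in general, and $\Theta=\theta_1+\theta_{m+1}+\theta_{2m+2}+\theta_{3m+3}+\cdots$ for almost all agent models. The smaller exponent is obtained by using the access time as an additional input. If the graph is not strongly connected, no deterministic protocol improves this exponent for generic agents with at most $2m+1$ unstable eigenvalues, or for single-input agents whose unstable eigenvalues are real and simple. For almost all agent models it is within a factor of three of the optimum on every graph with a spanning tree.
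\end{abstract}

\section{Introduction}
Event-triggered and self-triggered controllers let a multi-agent system synchronize with intermittent communication \cite{survey}. For general linear agents, many conditions are known under which a triggering rule or a sampling interval preserves synchronization; see, e.g., \cite{Garcia,Xiao}. These conditions are sufficient, and leave open how much communication is necessary.

In cloud-mediated control, an agent connects to a shared repository at isolated instants. At each of them it reads the records of its neighbors, fixes a constant input, and schedules its next connection. This scheme was developed for single integrators in \cite{Bowman,Adaldo16} and for double integrators with bounded disturbances in \cite{Adaldo18}.

The closest work to ours is that of Namba and Takaba \cite{NT}, who treat undisturbed stabilizable agents on a directed graph with a spanning tree. Their Theorem~1 steers initial errors smaller than a given $\eta_0$ to a tolerance $\epsilon>0$ without Zeno behavior. The guaranteed access interval is computed from a bound on $\|\e^{At}\|$, and is of order $\epsilon/\eta_0$ when this ratio is small. We know of no earlier work that identifies the optimal relation between tolerance and access interval for high-order unstable agents in this scheme.

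We strengthen that theorem under the same assumptions on the agents and the graph, with one additional vector in each cloud record. We allow disturbances with a known bound $\omega$, and write $\Lambda=\ln(\epsilon/\omega)$ and
\begin{equation}\label{eq:exp}
H=\theta_1+\theta_2+\theta_3+\cdots,\qquad \Theta_m=\theta_1+\sum_{j\ge1}\theta_{j(m+1)} .
\end{equation}
\begin{itemize}
\item Theorem~\ref{th:main} removes $\eta_0$ and allows any prescribed access interval $\tau\ge1$. The tolerance is $O(\tau^c\e^{\Theta\tau})\omega$, where $\Theta=H$ for all stabilizable agents and $\Theta=\Theta_m$ for a generic class that we call regular. In the setting $\omega=0$ of \cite{NT}, the error tends to zero exponentially.
\item Theorem~\ref{th:exact} is a matching converse for deterministic protocols on graphs that are not strongly connected. It covers regular unstable agents with at most $2m+1$ unstable eigenvalues, and single-input unstable agents with real simple unstable eigenvalues. For them the longest mean access interval is $\Lambda/\Theta_m+O(\ln\Lambda)$. In the second class, preassigned access times give only $\Lambda/H+O(\ln\Lambda)$.
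\item Theorem~\ref{th:entropy} is a converse for all unstable agents and all graphs. For regular agents it matches the design up to a factor of three.
\end{itemize}
The undisturbed statement is elementary once the agents relay a sample of the root. The main contribution is the exponent $\Theta_m$.

Several ideas come from elsewhere. The quantity $H$ and the volume argument in Theorem~\ref{th:entropy} are those of the data-rate theorems \cite{NE,TM}. The role of $\e^{H\tau}$ in periodically sampled single-input loops is familiar from quantized control \cite{EM,FX}. That triggering instants carry information is the subject of \cite{Khojasteh}. Varying switching times is a classical device in nonlinear controllability \cite{Sontag}, and counting zeros of exponential sums is standard for Chebyshev systems \cite{KS}.

\paragraph*{Notational Conventions:} Norms are Euclidean or induced. The letters $C$ and $c$ denote positive constants that depend only on $(A,B)$ and may change from line to line.

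\section{Problem Formulation}
\subsection{Agent Model}
There are $N\ge2$ agents
\[
\dot x_i=Ax_i+Bu_i+w_i,\qquad x_i\in\R^n,\quad u_i\in\R^m,\quad \|w_i(t)\|\le\omega ,
\]
with measurable $w_i$. The pair $(A,B)$ is stabilizable, and we discard redundant inputs so that $\operatorname{rank}B=m\ge1$.

Let $\lambda_1,\dots,\lambda_r$ be the \emph{unstable} eigenvalues of $A$, namely those with positive real part. They are listed with multiplicity in decreasing lexicographic order of $(\operatorname{Re},\operatorname{Im})$. In \eqref{eq:exp}, $\theta_l=\operatorname{Re}\lambda_l$ for $l\le r$ and $\theta_l=0$ for $l>r$. Note that
\begin{equation}\label{eq:compare}
\theta_1\le\Theta_m\le\min\{H,\ \theta_1+H/(m+1)\}.
\end{equation}

Suppose that the $\lambda_l$ are distinct. Let $\psi_l$ be corresponding left eigenvectors, let $b_l=\psi_lB$, and let $v$ be the first unit vector of $\R^m$. Form the $r\times(m+1)$ matrix with rows $(b_l,\ \lambda_lb_lv)$. We call $(A,B)$ \emph{regular} if, for each $k\le\min\{r,m+1\}$, all $k\times k$ minors in the first $k$ columns of this matrix are nonzero.

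\begin{fact}\label{fact}
Let the $\lambda_l$ be distinct. If $m=1$, then $(A,B)$ is regular. For any $m$, it is regular for almost every $B$. Hence almost all pairs are regular.
\end{fact}
\begin{proof}
For $m=1$ the minors are $b_l$ and $b_lb_{l'}(\lambda_{l'}-\lambda_l)$, and $b_l\ne0$ by stabilizability. In general each minor is a polynomial in $B$, and complex $B$ realize arbitrary rows $b_l$. Taking the rows involved to be the successive unit vectors, followed by the first one again if $k=m+1$, shows that the polynomial is nonzero.
\end{proof}

\subsection{Communication Model}
\subsubsection{Cloud Repository}
As in \cite{NT}, the agents share a clock, accesses are instantaneous, and the cloud stores one record per agent and computes nothing. Agent $i$ accesses it at times $t_i^0<t_i^1<\cdots$. The first time is preassigned, and $u_i=0$ before it. At $t_i^k$ the agent reads its own state and the records that its neighbors wrote before $t_i^k$. It then chooses its new record, the time $t_i^{k+1}\le\infty$, and an input that is held constant until $t_i^{k+1}$.

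A \emph{protocol} makes these choices by deterministic Borel functions of everything the agent has seen, without finite accumulation of access times. It may depend on $A$, $B$, $\omega$ and the graph. Its \emph{mean access interval} is the infimum of $\liminf_k t_i^k/k$ over all agents and executions. An agent is \emph{passive} if its input is always zero.

Our converses allow arbitrary records. Our design adds one vector of $\R^n$ to the record of \cite{NT}.

\subsubsection{Accessibility Graph}
The directed graph $\mathcal G$ has an edge from $j$ to $i$ if agent $i$ may read the record of agent $j$.
\begin{assupm}\label{as}
The graph $\mathcal G$ is fixed and contains a directed spanning tree.
\end{assupm}
This assumption is in force throughout. Let $\phi\ge0$ be the left null vector of the Laplacian with $\sum_j\phi_j=1$.

\subsection{Problem Description}
The synchronization error $\delta$ stacks the vectors $\delta_i=x_i-\sum_j\phi_jx_j$. A protocol \emph{achieves the tolerance} $\epsilon$ if $\limsup_{t\to\infty}\|\delta(t)\|\le\epsilon$ for all initial states and disturbances.
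\begin{prb}
Find the supremum $\tau^\star$ of the mean access intervals of the protocols that achieve the tolerance $\epsilon$, and design a protocol that comes close to it.
\end{prb}

\section{Cloud-mediated Self-triggered Synchronization}
Each agent will apply a nominal square wave. Shifting one of its switching times acts like an impulse, so every future access offers $m+1$ adjustable parameters. The current access offers only $m$, because its time is already fixed. This count produces the indices in $\Theta_m$.

\subsection{Controller Design}
Fix a spanning tree with root $o$, and a period $h\ge2$. The root is passive. It accesses the cloud at the times $kh$ and stores $y_k=x_o(kh)$. Any other agent $i$ accesses it at
\begin{equation}\label{eq:time}
t_i^k=kh+\frac{\operatorname{depth}(i)}{N}+s_k,\qquad |s_k|\le\frac1{3N},
\end{equation}
and copies $y_k$ from the record of its parent to its own. This is possible because the $k$-th accesses lie in $[kh,kh+1)$ and parents precede children. From now on we consider one agent $i\ne o$.

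Split $A=\operatorname{diag}(A_+,A_-)$, where $A_-$ is Hurwitz and the eigenvalues of $A_+$ have nonnegative real parts. Split $B$ and all state vectors accordingly. Put
\[
\hat A=\begin{bmatrix}A_+&B_+\\0&0\end{bmatrix}\in\R^{d\times d},\qquad
E=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad M=\e^{\hat Ah},\qquad \Gamma=[\,E\ \ \hat AEv\,].
\]
The pair $(\hat A,E)$ is controllable because $(A_+,B_+)$ is. The eigenvalues of $\hat A$ have real parts $\theta_1,\dots,\theta_d$.

On $[t_i^k,t_i^{k+1})$ let $\zeta=\bigl((x_i-\e^{A(t-kh)}y_k)_+,\,u_i\bigr)$, so that $\dot\zeta=\hat A\zeta+(w_{i+},0)$. Let $\Delta_k$ be the jump of $u_i$ at $t_i^k$. The vector $z_k=\e^{-\hat As_k}(\zeta(t_i^k)-E\Delta_k)$ is known to the agent before it chooses $\Delta_k$. As long as \eqref{eq:time} holds,
\begin{equation}\label{eq:sampled}
z_{k+1}=M\bigl(z_k+\e^{-\hat As_k}E\Delta_k\bigr)+\eta_{k+1},\qquad \|\eta_{k+1}\|\le Ch^c\e^{\theta_1h}\omega .
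\end{equation}
Here $\eta_{k+1}$ collects the effects of $w_i$ and of $y_{k+1}-\e^{Ah}y_k$.

The nominal jumps are $a_kv$. The scalars $a_k$ are specified in \eqref{eq:ak} and satisfy $a_{k+1}=-a_k$ for $k\ge2d$. For these $k$ put $\bar z_k=-a_k(I+M^{-1})^{-1}Ev$. This solves $\bar z_{k+1}=M(\bar z_k+a_kEv)$, and we extend the solution backward to $k=0$. A deviation $\pi_k=(\pi_k^\Delta,\pi_k^s)\in\R^m\times\R$ from the nominal input determines
\begin{equation}\label{eq:law}
\Delta_k=a_kv+\pi_k^\Delta,\qquad s_k=-\pi_k^s/a_k ,
\end{equation}
where $0/0=0$. Its effect in \eqref{eq:sampled} is $g_k(\pi_k)$, where
\[
g_k(\pi)=\e^{\hat A\pi^s/a_k}E(a_kv+\pi^\Delta)-a_kEv .
\]
We have $g_k(\pi)=\Gamma\pi$ if $\pi^s=0$. For $a_k\neq0$, differentiation gives
\begin{equation}\label{eq:Dg}
\|Dg_k(\pi)-\Gamma\|\le C\|\pi\|/|a_k|\qquad\text{if }\|\pi\|\le|a_k| .
\end{equation}

The agent keeps a \emph{plan} $(\pi_k)_{k\ge0}$, which is initially zero. At access $k$ it corrects $\pi_k^\Delta,\pi_{k+1},\dots,\pi_{k+d-1}$ so that
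\begin{equation}\label{eq:plan}
z_k-\bar z_k+\sum_{j=0}^{d-1}M^{-j}g_{k+j}(\pi_{k+j})=0 .
\end{equation}
It then applies $\Delta_k$ and commits to $s_{k+1}$. We call the left side of \eqref{eq:plan} before the correction the \emph{residual}. It equals $z_0-\bar z_0$ for $k=0$. By \eqref{eq:sampled}, it equals $\eta_k$ for $k\ge1$.

It remains to decide which $d$ parameters are corrected. A \emph{selection} consists of integers $0=j_1\le\dots\le j_d$ with $j_{l+1}-j_l\le1$ and vectors $q_l\in\R^{m+1}$, where the last entry of $q_l$ is zero if $j_l=0$. A correction at access $k$ adds a multiple of $q_l$ to $\pi_{k+j_l}$ for each $l$. Define
\[
\rho_j=\sum_{l\ge2:\ j_{l-1}<j_l\le j}\theta_l,\qquad
\mathcal D(h)=\e^{h\sum_l\theta_lj_l}\det\bigl[M^{-j_1}\Gamma q_1,\dots,M^{-j_d}\Gamma q_d\bigr].
\]
The \emph{exponent} of the selection is $\theta_1+\rho_{j_d}$.

We work in a real basis in which $\hat A$ is block diagonal, with one block for each real part, in decreasing order. By the rearrangement inequality, $\mathcal D(h)$ is a linear combination of terms $h^k\e^{\sigma h}$ with $\operatorname{Re}\sigma\le0$. The terms with $\operatorname{Re}\sigma=0$ form its \emph{principal part}. The selection is \emph{tight} if this part is nonzero.

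\begin{lemma}\label{lem:tight}
There is a tight selection with exponent $H$ in which all $q_l$ have last entry zero; we call it the basic selection. If $(A,B)$ is regular, there is also a tight selection with exponent $\Theta_m$.
\end{lemma}
\begin{proof}
Take $j_l=l-1$ and $q_l=(v_l,0)$, so that the exponent is $H$. Expand the determinant along the row blocks. Since the $j_l$ are distinct, the principal part comes only from the product of the diagonal minors. For a block $(A',E')$ of $(\hat A,E)$, this minor is $\det[\e^{-A'j_lh}E'v_l]_l$, where $l$ runs over the indices of the block.

Take any $p$ of the matrices $\e^{-A'j_lh}E'$ of this block. As $h\to0$, their divided differences converge to nonzero multiples of $E',A'E',\dots,A'^{\,p-1}E'$. By controllability, their ranges therefore span a space of dimension at least $p$ for small $h>0$. Rado's theorem \cite{Rado} states that finitely many subspaces have linearly independent representatives if any $p$ of them span dimension at least $p$. Hence the $v_l$ can be chosen so that no diagonal minor vanishes identically. The minors are analytic in $h$, so their product is nonzero.

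Now let $(A,B)$ be regular. We may assume $r\ge1$. For $l\le r$ take $j_l=\lfloor l/(m+1)\rfloor$. Among the indices with the same $j_l$, let the $q_l$ be the successive unit vectors of $\R^{m+1}$. At most $m$ indices have $j_l=0$, as required. For $l>r$ take $j_l=j_r+l-r$, and choose $q_l$ as above for the block with real part zero. The exponent is $\Theta_m$.

The last $d-r$ columns have larger $j_l$ than all the others. So only the product of the leading $r\times r$ minor and its complementary minor contributes to the principal part, and the latter is nonzero. Diagonalize the unstable blocks over $\mathbb C$. Row $l\le r$ of $\Gamma$ becomes $(b_l,\lambda_lb_lv)/\lambda_l$. The leading minor is a sum over the assignments $l\mapsto j(l)$ of rows to groups of columns, and each term is a constant times $\exp(-h\sum_l\lambda_lj(l))$. Exchanging an inverted pair strictly decreases $\sum_l\lambda_lj(l)$ in the lexicographic order. Hence no other term has the same exponential as the term $j(l)=j_l$. This term belongs to the principal part, and its coefficient is a product of minors that are nonzero by regularity.
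\end{proof}

Fix the basic selection and a tight \emph{working selection} with exponent $\Theta\in\{H,\Theta_m\}$. The two may coincide.

\begin{lemma}\label{lem:solve}
There is $h_0\ge2$, depending only on $(A,B)$, such that every unit interval in $[h_0,\infty)$ contains a period $h$ with the following properties, where $P=Ch^c\ge1$.
\begin{enumerate}
\item[(i)] $\|(I+M^{-1})^{-1}\|\le P$, and the bound in \eqref{eq:sampled} is at most $P\e^{\theta_1h}\omega$.
\item[(ii)] Take either selection and let $\Theta'$ be its exponent. Let $\eta$ be the residual at access $k$, and put $b=P\e^{(\Theta'-\theta_1)h}\|\eta\|$. Then some correction achieves \eqref{eq:plan} and changes each $\pi_{k+j}$ by at most $b$, provided that
\begin{equation}\label{eq:small}
\|\pi_{k+j}\|+b\le|a_{k+j}|/P\qquad(0\le j<d).
\end{equation}
For the basic selection, \eqref{eq:small} is not needed if all $\pi^s_{k+j}$ are zero.
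\end{enumerate}
\end{lemma}
\begin{proof}
Multiply the functions $\mathcal D$ of the two selections and $\det(I+M^{-1})$. Each factor has a nonzero principal part. So the product is $h^p(T(h)+o(1))$, where $p\ge0$ and $T$ is a nonzero combination of purely imaginary exponentials. The maximum of $|T|$ on $[0,1]$ is a norm on its coefficients, and a translation of $h$ does not change their moduli. Hence every distant unit interval contains an $h$ at which the product has modulus at least $c$. Each factor is polynomially bounded, so each has modulus at least $1/(Ch^c)$ there. Since $\|M^{-1}\|\le Ch^c$, Cramer's rule gives (i).

For (ii), note that $\rho_j-\rho_{j-1}\ge\theta_l$ if $j\le j_l$, and $\rho_j-\rho_{j-1}\le\theta_l$ if $j>j_l$. Thus $j\mapsto\rho_j-\theta_lj$ is maximal at $j_l$, and the maximum is nonnegative because $\rho_0=0$. Row $l$ of $M^{-j}$ has norm at most $Ch^c\e^{-\theta_ljh}$. The matrix $R=\operatorname{diag}(\e^{(\theta_lj_l-\rho_{j_l})h})$ therefore satisfies
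\begin{equation}\label{eq:scale}
\|R\|\le1,\qquad \|\e^{\rho_jh}RM^{-j}\|\le Ch^c\quad(0\le j\le j_d).
\end{equation}
Let $J$ have the columns $\e^{\rho_{j_l}h}RM^{-j_l}\Gamma q_l$. Then $\det J=\mathcal D(h)$, so $\|J^{-1}\|\le P_1:=Ch^c$. We must solve $\Psi(\beta)=-R\eta$ for $\beta\in\R^d$, where
\[
\Psi(\beta)=R\sum_jM^{-j}\Bigl[g_{k+j}\Bigl(\pi_{k+j}+\e^{\rho_jh}\sum_{l:\,j_l=j}\beta_lq_l\Bigr)-g_{k+j}(\pi_{k+j})\Bigr].
\]
Take the polynomial $P$ large enough. On the ball $\|\beta\|\le2P_1\|\eta\|$, each $\pi_{k+j}$ then changes by at most $b$, and \eqref{eq:Dg}, \eqref{eq:small} and \eqref{eq:scale} give $\|D\Psi-J\|\le1/(2P_1)$. Since $\Psi(0)=0$, the map
\begin{equation}\label{eq:iter}
\beta\mapsto\beta-J^{-1}(\Psi(\beta)+R\eta)
\end{equation}
is a contraction of this ball into itself. Its fixed point is the required solution. In the last case of the statement, $\Psi(\beta)=J\beta$ exactly.
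\end{proof}

We complete the design as follows. Given $\tau\ge1$, choose $h$ by Lemma~\ref{lem:solve} in the unit interval that starts at $\max\{h_0,\tau+1\}$. Use the basic selection at the accesses $k<d$ and the working selection afterward. Set
\begin{equation}\label{eq:ak}
a_k=(-1)^k\,3NdP^3\omega\cdot\begin{cases}\e^{Hh},&k<2d,\\ \e^{\Theta h},&k\ge2d.\end{cases}
\end{equation}

\subsection{Guarantee of the Access Interval}
\begin{lemma}\label{lem:dwell}
For all initial states and disturbances, every correction exists, \eqref{eq:time} holds, and
\begin{equation}\label{eq:pi}
\|\pi_k\|\le|a_k|/(3NP)\qquad(k\ge d).
\end{equation}
In particular, all access intervals are at least $h-1\ge\tau$.
\end{lemma}
\begin{proof}
We use induction on the accesses, for all agents together. The corrections at accesses $0,\dots,d-1$ leave all $\pi^s_k$ equal to zero, so they exist unconditionally. The one at access $0$ may be large, but it affects only $\pi_0,\dots,\pi_{d-1}$. The others affect only indices below $2d$, each by at most $P^2\e^{Hh}\omega$.

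A later correction affects only indices $k\ge d$, and has $b\le P^2\e^{\Theta h}\omega$. Each $\pi_k$ is within reach of at most $d$ corrections. Since $\Theta\le H$, the earlier changes of $\pi_k$ and the pending $b$ add up to at most $|a_k|/(3NP)$. This proves \eqref{eq:small}, so the correction exists and \eqref{eq:pi} persists. Finally, $s_k=0$ for $k<d$, and \eqref{eq:law} and \eqref{eq:pi} give $|s_k|\le1/(3N)$ for $k\ge d$.
\end{proof}

\subsection{Analysis of the Synchronization Error}
\begin{theorem}\label{th:main}
Let $(A,B)$ be stabilizable and let Assumption~\ref{as} hold. Put $\Theta=\Theta_m$ if $(A,B)$ is regular, and $\Theta=H$ otherwise. For every $\tau\ge1$ and $\omega\ge0$, all access intervals of the above protocol are at least $\tau$. For all initial states and disturbances,
\[
\|\delta(t)\|\le\epsilon+K\e^{-ct}\bigl(\|\delta(0)\|+\omega\bigr)\quad(t\ge0),\qquad
\epsilon=CN^{3/2}\tau^{C}\e^{\Theta\tau}\omega ,
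\]
where $K$ depends only on $A$, $B$, $N$ and $\tau$. With $\Theta=H$, the same holds for every stabilizable pair with periodic access times.
\end{theorem}
\begin{proof}
Write $a=3NdP^3\e^{\Theta h}\omega$ and let $k\ge2d$. By \eqref{eq:Dg}, \eqref{eq:plan}, \eqref{eq:pi} and Lemma~\ref{lem:solve}(i), we have $\|z_k\|\le Ch^ca$. The left limit of $\zeta$ at $t_i^{k+1}$ differs from $\e^{\hat As_{k+1}}z_{k+1}$ only through the new sample of the root, hence by at most $Ch^c\e^{\theta_1h}\omega$. The matrix $\e^{-\hat At}$ grows at most polynomially for $t\ge0$. Integrating backward therefore gives $\|\zeta(t)\|\le Ch^ca$ on $[t_i^k,t_i^{k+1})$. On this interval we also have $\|x_o-\e^{A(t-kh)}y_k\|\le Ch^c\e^{\theta_1h}\omega$. Thus
\[
\|(x_i-x_o)_+\|+\|u_i\|\le Ch^ca\qquad\text{for }t\ge(2d+1)h .
\]
Before that time, $u_i$ and $x_i-x_o$ are bounded by a multiple of $\|\delta(0)\|+\omega$, because the first correction is linear in $z_0-\bar z_0$.

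The component $(x_i-x_o)_-$ is the state of the Hurwitz system $A_-$ driven by $B_-u_i+(w_i-w_o)_-$. It is thus bounded by $Ch^ca$ plus an exponentially decaying term. The claim follows from $\|\delta\|\le2\sqrt N\max_i\|x_i-x_o\|$, $h\le\tau+C$ and Lemma~\ref{lem:dwell}. If the working selection is the basic one, then all $s_k$ vanish.
\end{proof}

\begin{rem}
As in \cite{NT}, the design uses the exact model and offline knowledge of the graph. The nominal square wave is proportional to the bound $\omega$ and persists even if the actual disturbances vanish. We have not optimized $C$ or the transient constant $K$.
\end{rem}

\subsection{Algorithm}
The tree, the selections, $h$ and the $a_k$ are computed offline. At its $k$-th access, an agent $i\ne o$ proceeds as follows.
\begin{enumerate}
\item Read $y_k$ from the record of the parent and form $z_k$.
\item Correct the plan with the fixed point of \eqref{eq:iter}.
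\item Obtain $\Delta_k$ and $t_i^{k+1}$ from \eqref{eq:law} and \eqref{eq:time}, and add $\Delta_k$ to the input.
\item Store $y_k$ and disconnect.
\end{enumerate}

\section{Limits on the Access Interval}
In this section $r\ge1$, $\omega>0$, and $\Lambda=\ln(\epsilon/\omega)$ exceeds a constant that depends only on $(A,B)$. We consider any protocol that achieves the tolerance $\epsilon$, and denote its mean access interval by $\bar\tau$.

We start from $x(0)=0$ and disturb only one agent, labeled $1$. Another agent is labeled $2$. In every execution, $\|x_1-x_2\|\le2\epsilon$ eventually. A \emph{gap} is an interval between successive accesses of agent $1$. Its length is known when it begins, and disturbances inside it affect no input before it ends.

\begin{lemma}\label{lem:top}
Agent $1$ accesses the cloud infinitely often in every execution, and $\bar\tau\le(\Lambda+C)/\the\theta_1$.
\end{lemma}
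\begin{proof}
Choose a real $w^0$ on $[0,1]$ with $\|w^0\|\le\omega$ and $|\int_0^1\e^{-\lambda_1t}\psi_1w^0\dd t|\ge c\omega$, where $\psi_1$ is a left eigenvector for $\lambda_1$. Apply $\pm w^0$ at the start of a gap. After a time $g\ge1$ within the gap, the two values of $x_1$ differ by at least $c\omega\e^{\theta_1g}$, while $x_2$ is the same. This excludes an infinite gap. In each gap of length $g\ge1$, choose the sign that gives the larger final error. Then $c\omega\e^{\theta_1g}\le4\epsilon$ for all but finitely many of these gaps.
\end{proof}

\subsection{A Matching Bound}
The next lemma provides a linear functional that is insensitive to input jumps at prescribed times.
\begin{lemma}\label{lem:cheb}
Let $\theta_1>\dots>\theta_{p+1}>0$ and $0=\sigma_0\le\sigma_1\le\dots\le\sigma_{p+1}=T$. There is a function $f(t)=\sum_{l=1}^{p+1}\xi_l\e^{-\theta_lt}$ that vanishes at $\sigma_1,\dots,\sigma_p$ and satisfies
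\[
\xi_1=1,\qquad|\xi_l|\le C,\qquad|\xi_l|\e^{-\theta_lT}\le C\exp\Bigl(-\sum_{k=1}^{p+1}\theta_k(\sigma_k-\sigma_{k-1})\Bigr).
\]
\end{lemma}
\begin{proof}
Choose $\xi\ne0$ so that $f$ has the $p$ zeros, counted with multiplicity. Fix $l\le p$ and apply the operators $\frac{\dd}{\dd t}+\theta_k$ for $k=l+2,\dots,p+1$. By Rolle's theorem, each application places a zero between any two consecutive zeros. So the resulting function has a zero in $[\sigma_l,\infty)$. It consists of the first $l+1$ terms of $f$, multiplied by nonzero constants. Hence
\[
|\xi_{l+1}|\le C\sum_{k\le l}|\xi_k|\e^{-(\theta_k-\theta_{l+1})\sigma_l}.
\]
By induction, $|\xi_l|\le C|\xi_1|\exp(-\sum_{k<l}(\theta_k-\theta_{k+1})\sigma_k)$. In particular, we may normalize $\xi_1=1$. Finally,
\[
\sum_{k<l}(\theta_k-\theta_{k+1})\sigma_k+\theta_lT=\sum_{k<l}\theta_k(\sigma_k-\sigma_{k-1})+\theta_l(T-\sigma_{l-1})\ge\sum_{k=1}^{p+1}\theta_k(\sigma_k-\sigma_{k-1}).\qedhere
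\]
\end{proof}

\begin{theorem}\label{th:exact}
Suppose that $\mathcal G$ is not strongly connected, or that some agent is passive. Suppose also that
\begin{enumerate}
\item[(a)] $(A,B)$ is regular and $r\le2m+1$, or
\item[(b)] $m=1$ and $\lambda_1,\dots,\lambda_r$ are real and distinct.
\end{enumerate}
Then $\bar\tau\le\Lambda/\Theta_m+C\ln\Lambda$. If (b) holds and the access times are preassigned, then $\bar\tau\le\Lambda/H+C\ln\Lambda$.
\end{theorem}
\begin{proof}
Label the agents so that agent $2$ is passive or is not reachable from agent $1$. Then $x_2$ does not depend on $w_1$. By Lemma~\ref{lem:top} we may assume $r>m$. Let $\mu_0\ge\dots\ge\mu_{\nu-1}$ be the nonzero terms of $\Theta_m$ in \eqref{eq:exp}. Define
\[
F_k=\sum_{j=0}^{\nu-1}\mu_j\bigl(t_1^{k+j+1}-t_1^{k+j}\bigr),\qquad F_*=\Lambda+(\nu+1)\ln\Lambda,\qquad g_*=\frac{\nu+1}{\theta_r}\ln\Lambda .
\]
We construct a disturbance for which $F_k\le\Lambda+C\ln\Lambda$ for all large $k$. Summing over $k$ then gives $\Theta_mt_1^k\le k(\Lambda+C\ln\Lambda)+O(1)$ as $k\to\infty$, which is the claim.

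\emph{Step 1: Form of the disturbance.} Call a gap \emph{long} if its length is at least $g_*$. The disturbance is zero except on the first unit of time of each long gap, where it is $sw^0$ for some $s\in[0,1]$.

Suppose that it has been constructed up to the start $t_1^k$ of a long gap, and shift this time to $0$. Denote the subsequent accesses by $\tau_1<\tau_2<\cdots$. The time $\tau_1$ is already determined. Let $\Phi$ be the continuous function with $\Phi(0)=0$ and slope $\mu_j$ on $[\tau_j,\tau_{j+1}]$, where $\tau_0=0$. Then $F_k=\Phi(\tau_\nu)$. For a vector $\xi$, write $\chi(t)=\sum_l\xi_l\e^{-\lambda_lt}\psi_l$.

In case (a), regularity gives constants $\gamma_1=1,\gamma_2,\dots,\gamma_{m+1}$ with $\sum_l\gamma_lb_l/\lambda_l=0$. Set $\xi_l=\gamma_l\e^{(\lambda_l-\lambda_1)\tau_1}$ for $l\le m+1$. The $\psi_l$ are independent, so $\|\chi(t)\|\ge c$ on $[0,1]$. Aligning $w^0$ with the real or the imaginary part of $\chi$, we obtain
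\begin{equation}\label{eq:w0}
\|w^0(t)\|\le\omega,\qquad\Bigl|\int_0^1\chi w^0\dd t\Bigr|\ge c\omega .
\end{equation}
In case (b), scale the $\psi_l$ so that $b_l=\lambda_l$, and let $w^0$ be a right eigenvector for $\lambda_1$ of norm $\omega$. Then \eqref{eq:w0} holds for every $\xi$ with $\xi_1=1$.

Call $s$ \emph{bad} if, for some admissible continuation of the disturbance after $\tau_1$, there is an integer $T\in[2,3\Lambda/\theta_r]$ such that
\begin{equation}\label{eq:bad}
T<\tau_\nu,\qquad\Phi(T)\ge F_*,\qquad\text{no }\tau_j\text{ lies in }(T-1,T],\qquad\|x_1-x_2\|\le2\epsilon\text{ on }[T-1,T].
\end{equation}
The \emph{type} of such a witness is $(T,\lceil\tau_1\rceil,\dots,\lceil\tau_\ell\rceil)$, where $\ell<\nu$ is the number of accesses in $(0,T]$. There are at most $C\Lambda^\nu$ types.

\emph{Step 2: Some $s$ is not bad.} Let $s$ and $s'$ have witnesses of the same type. A tilde denotes the difference between the two executions of agent $1$. Since $x_2$ is the same in both, $\|\tilde x\|\le4\epsilon$ on $[T-1,T]$. There $\tilde u$ is constant, so integrating the state equation gives $\|B\tilde u(T)\|\le C\epsilon$.

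The functions $Y_l=\psi_l\tilde x+b_l\tilde u/\lambda_l$ therefore satisfy $Y_l(0)=0$ and $|Y_l(T)|\le C\epsilon$. They obey $\dot Y_l=\lambda_lY_l+\psi_l\tilde w$, except at the jumps of $\tilde u$. In $(0,T]$, these jumps can occur only at the $2\ell-1$ times $\tau_1,\tau_2,\tau_2',\dots,\tau_\ell,\tau_\ell'$, and there are none if $\ell=0$. We claim that $\xi$ can be taken to satisfy \eqref{eq:w0} and
\begin{equation}\label{eq:xi}
\sum_l\xi_l\e^{-\lambda_lt}\frac{b_l}{\lambda_l}=0\ \text{ at these times},\qquad|\xi_l|\le C,\qquad|\xi_l|\e^{-\theta_lT}\le C\e^{-\Phi(T)} .
\end{equation}
In case (a) we have $\ell\le1$, and the vector of Step~1 works, because $|\xi_l|\e^{-\theta_lT}=|\gamma_l|\e^{-\theta_1\tau_1-\theta_l(T-\tau_1)}$ and $\theta_{m+1}\le\theta_l\le\theta_1$.

In case (b), apply Lemma~\ref{lem:cheb} to the sorted jump times. If $\ell=0$, the sum in the lemma is $\theta_1T=\Phi(T)$. Otherwise the sorted times differ by at most $1$ from $\tau_1,\tau_2,\tau_2,\dots,\tau_\ell,\tau_\ell$. The sum is then within $C$ of
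\[
\theta_1\tau_1+\sum_{j=1}^{\ell-1}\theta_{2j}(\tau_{j+1}-\tau_j)+\theta_{2\ell}(T-\tau_\ell)=\Phi(T).
\]
Enough eigenvalues are available, since $2\ell\le2(\nu-1)\le r$.

By \eqref{eq:xi}, the function $\sum_l\xi_l\e^{-\lambda_lt}Y_l(t)$ has no jumps on $[0,T]$. Hence
\[
\sum_l\xi_l\e^{-\lambda_lT}Y_l(T)=(s-s')\int_0^1\chi w^0\dd t+\int_{\min\{\tau_1,T\}}^T\chi\tilde w\,\dd t .
\]
Since $\tau_1\ge g_*$, we conclude that
\[
|s-s'|\le C\e^{\Lambda-F_*}+C\e^{-\theta_rg_*}\le C\Lambda^{-\nu-1}.
\]
The bad values are thus covered by intervals of total length $C/\Lambda<1$. We choose $s$ outside them and proceed to the next gap.

\emph{Step 3: The bound on $F_k$.} Consider the resulting execution and a long gap so late that $\|x_1-x_2\|\le2\epsilon$ from its start on. Suppose that $F_k>F_*+(\nu+1)\theta_1$. Let $T_1$ be the time at which $\Phi$ reaches $F_*$, rounded up to an integer. The slopes of $\Phi$ lie in $[\theta_r,\theta_1]$, so $T_1+\nu<\tau_\nu$ and $T_1+\nu\le3\Lambda/\theta_r$. One of the $\nu$ unit intervals after $T_1$ contains no access. Its right end satisfies \eqref{eq:bad}, which contradicts the choice of $s$. Hence $F_k\le F_*+C$.

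Now let $k$ be any large index. If the gaps $k,\dots,k+\nu-1$ are all short, then $F_k\le\nu\theta_1g_*$. Otherwise let $k'$ be the first long one. Since the $\mu_j$ are nonincreasing, $F_k\le\nu\theta_1g_*+F_{k'}$. This proves the first assertion.

If the access times are preassigned, then $\tau_j'=\tau_j$, so there are only $\ell$ jump times. In case (b) the same proof then applies with $\nu=r$ and $\mu_j=\theta_{j+1}$, whose sum is $H$.
\end{proof}

\subsection{A Bound for All Agents and Graphs}
\begin{theorem}\label{th:entropy}
For every pair with $r\ge1$, every graph and every protocol that achieves the tolerance $\epsilon$,
\[
\bar\tau\le\frac{\Lambda}{\max\{\theta_1,\ H/(\kappa(m+1))\}}+C\ln\Lambda ,
\]
where $\kappa=2$ in general, and $\kappa=1$ if some agent is passive.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:top} we may assume $1\le\bar\tau\le C\Lambda$. Let agent $2$ be passive if there is such an agent. The accesses of the nonpassive ones among agents $1$ and $2$ divide time into \emph{holds}, on which $u=u_1-u_2$ is constant. The value and the end of a hold are determined when it starts. Holds occur at an asymptotic rate of at most $\kappa/\bar\tau$.

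Let $e$ be the component of $x_1-x_2$ in the unstable subspace, with dynamics $(A_u,B_u)$. Put $M_u=\e^{A_u}$, so that $\det M_u=\e^H$. Take $w_1$ constant on each interval $[t,t+1)$, $t=0,1,\dots$, such that its contributions $\alpha_t$ to $e(t+1)$ are independent and uniform on $[-c\omega,c\omega]^r$.

For some integer $T_0$, the event that $\|x_1-x_2\|\le2\epsilon$ on $[T_0,\infty)$ has positive probability. Fix a past for which its conditional probability $p$ is positive. Shift $T_0$ to $0$ and regard $0$ as the start of a hold. Fix $\varrho\in(\kappa/\bar\tau,3)$. For large integers $T$, with probability at least $p/2$ the event occurs and at most $k=\lceil\varrho T\rceil$ holds start in $[0,T)$. Call this joint event $\Omega$.

\emph{Step 1: Coding the input.} We write $e_{t+1}=M_ue_t+\alpha_t+f_t$ with $e_0=e(0)$, where $f_t$ is defined as follows. A hold longer than $1$ contributes the integral of $\e^{A_u(t+1-s)}B_uu$ over its intersection with $[t,t+1]$. Any other hold contributes only to the interval $[t,t+1)$ in which it starts, with the integral taken over the whole hold.

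For a hold $[t',t'')$ put $V=\min\{1,t''-t'\}\,u$. On $\Omega$, integrating the equation of $x_1-x_2$ gives $\|V\|\le C\epsilon$. At most one hold of length at most $1$ straddles $T$, so also $\|e_T\|\le C\epsilon$. Given its start interval and whether it is longer than $1$, the contributions of a hold are $C\epsilon$-Lipschitz in $(t',t'',V/\epsilon)$. Indeed, a hold of length at most $1$ contributes an average of $\e^{A_u(t+1-s)}B_uV$ over $s\in[t',t'']$.

Let $Q=\lceil\Lambda\e^\Lambda\rceil$. For each hold starting in $[0,T)$, the \emph{code} records whether it is longer than $1$, and rounds $(t',t'',V/\epsilon)$ down to multiples of $1/Q$. The last end is capped at $T+1$. Every other end is the next start, so the number of codes on $\Omega$ is at most
\[
S=CTQ\binom{TQ+k}{k}(CQ)^{mk},\qquad\limsup_{T\to\infty}\frac{\ln S}{T}\le\varrho\bigl((m+1)\Lambda+C\ln\Lambda\bigr).
\]
Let $\hat f_t$ be computed from the rounded data. Then $\|f_t-\hat f_t\|\le Cn_t\omega/\Lambda$ on $\Omega$, where $n_t$ counts the holds with $\lfloor t'\rfloor\le t\le\lfloor t''\rfloor$. The code determines the $n_t$, and $\sum_{t<T}n_t\le T+k$.

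\emph{Step 2: Comparing volumes.} Put $\alpha_0'=\alpha_0$ and $\alpha_t'=\alpha_t+M_u(f_{t-1}-\hat f_{t-1})$ for $1\le t<T$. The added term depends only on $\alpha_0,\dots,\alpha_{t-1}$. So $\alpha\mapsto\alpha'$ is injective and preserves Lebesgue measure. Moreover,
\[
e_T=M_u^Te_0+\sum_{t<T}M_u^{T-1-t}(\alpha_t'+\hat f_t)+(f_{T-1}-\hat f_{T-1}).
\]
Fix a code and consider the outcomes in $\Omega$ that have it. Each $\alpha_t'$ with $t\ge1$ lies in the original cube enlarged by the factor $1+Cn_{t-1}/\Lambda$. Given these vectors, the last identity confines $\alpha_0'$ to a set of volume at most $(Ck\epsilon)^r\e^{-H(T-1)}$. Summing over the codes gives
\[
\frac p2\le S\,(Ck\e^\Lambda)^r\,\e^{-H(T-1)}\,\e^{C(T+k)/\Lambda}.
\]
Let $T\to\infty$ and then $\varrho\downarrow\kappa/\bar\tau$. We obtain $H-C/\Lambda\le\kappa\bigl((m+1)\Lambda+C\ln\Lambda\bigr)/\bar\tau$, which together with Lemma~\ref{lem:top} proves the theorem.
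\end{proof}

Solving the tolerance formula of Theorem~\ref{th:main} for $\tau$ and using \eqref{eq:compare}, we arrive at the following answer to Problem~1.
\begin{cor}\label{cor}
Fix $\mathcal G$ and a regular stabilizable pair with $r\ge1$. As $\Lambda\to\infty$,
\[
\Lambda/\Theta_m-O(\ln\Lambda)\le\tau^\star\le3\Lambda/\Theta_m+O(\ln\Lambda).
\]
If $\mathcal G$ is not strongly connected and (a) or (b) of Theorem~\ref{th:exact} holds, then $\tau^\star=\Lambda/\Theta_m+O(\ln\Lambda)$.
\end{cor}

\section{Numerical Example}
Let $A=\operatorname{diag}(5,4,3,2,1)$, let $(A,B)$ be regular, and let $\mathcal G$ be a directed tree. Theorems~\ref{th:main} and~\ref{th:exact} determine the optimal exponent for every $m$.
\begin{center}
\begin{tabular}{c|c|ccccc}
\hline
 &preassigned times&\multicolumn{5}{c}{self-triggered}\\
number of inputs $m$&1&1&2&3&4&5\\\hline
$\lim\Lambda/\tau^\star$&15&11&8&7&6&5\\\hline
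\end{tabular}
\end{center}
The growth rate $5$ of $\|\e^{At}\|$ gives the correct value only for $m=5$. With one input, self-triggering lengthens the best interval by the asymptotic factor $15/11$. For $r$ distinct positive eigenvalues that merge to a common positive value, this factor tends to $r/(1+\lfloor r/2\rfloor)$, so it can be arbitrarily close to $2$.

\section{Concluding Remarks}
We have designed a cloud-mediated protocol for stabilizable agents that works from all initial states, tolerates disturbances with a known bound, and admits any prescribed access interval. On graphs that are not strongly connected, its tolerance has the optimal exponential growth rate for the two classes of Theorem~\ref{th:exact}. For other regular agents, and on strongly connected graphs, we have shown in general only that the rate is within a factor of three of the optimum. The exact rate in those cases, and for nonregular agents, remains open.

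\end{document}
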